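# The Critical Order of Graph Diffusion Similarity on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Saniee, Kennedy and White rank data objects by the $k$-round transition probabilities of a random walk on the object–feature graph. They saw the ranking improve with $k$ and then collapse, and asked how the best $k$ depends on sparsity. We answer this question for random $N$-fold lifts of a weighted template, a block model in which each object has a bounded number of features. When the class signal lies outside the bulk spectrum, the ranking is asymptotically perfect if and only if $k-\kappa\log N+\kappa'\log\log N\to+\infty$, for explicit constants $\kappa,\kappa'>0$. For categorical data, $\kappa$ strictly increases as the data become sparser. The proof rests on a limit theorem for individual transition probabilities. Their fluctuations are of stable type, with an index that moves from 0 to 2 as $k/\log N$ grows and equals 1 at the mixing time. Convergence to equilibrium never destroys the ranking. One outlying object does, at a second order that we also determine to within a bounded number of rounds.

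## 1 Introduction

Graph diffusion similarity [17] has one tuning parameter, the number $k$ of rounds. In the experiments of [17], accuracy first rises with $k$ and later falls to chance, and sparse representations need more rounds than dense ones. The authors attribute the fall to convergence to equilibrium. They conjecture that the pattern is general, and ask for an explicit relation between sparsity and the optimal order.

For dense block models, transition probabilities can be compared with their mean-field values. Kloumann, Ugander and Kleinberg [11] use this comparison to choose weights for walks of different lengths. Li, Chien and Milenkovic [14] bound the deviations when expected degrees are $\omega(\log n)$, and note that long walks can remain informative after degree normalization.

For bounded degrees, spectral bounds show that logarithmically many averaging steps reveal the classes of a regular block model [2], a model also studied in [8]. For random lifts, Bordenave and Collins [5] identify the spectral edge, and Bordenave and Lacoin [6] and Conchon-Kerjan [10] locate the mixing time. Lubetzky and Peres [15] find the $L^p$ mixing times of Ramanujan graphs. These results do not determine when a ranking becomes correct. As we show, the mixing time is too early and the spectral bound is too late.

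In this paper we find the size and the law of the fluctuations of a typical transition probability. They are produced by boundedly many unusually heavy paths. The mechanism resembles the stable limits of the random energy model [3, 7] and the Poisson statistics of short paths in first passage percolation [4]. To our knowledge, no such limit theorem was known for random walk on a sparse random graph.

### 1.1 Key Contributions

- We determine all orders at which the similarity attains the optimal error curve (Theorem 3.1). Arbitrary positive weights and any number of classes are allowed.
- We prove the fluctuation theorem at all logarithmic times beyond the typical distance (Theorem 3.2). It also gives the total variation distance after the mixing time up to constant factors.
- We show that one object with a private feature causes the second, deteriorating phase, and we locate its onset (Theorem 5.1).

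### 1.2 Organization of the Paper

Section 2 defines the model and the exponent that governs it. Section 3 states the main results. Section 4 evaluates them for categorical data, and Section 5 treats outliers. Section 6 discusses their scope. The proofs are in the appendix.

## 2 Graph Diffusion on Random Lifts

A data set is a weighted bipartite graph $\mathcal B$ of objects and features. Let $d_x$ be the total weight at node $x$, and put $M(x,y)=w_{xy}/\sqrt{d_xd_y}$. Throughout, $t=2k$. The forward and reversed similarities of [17] are
$$g^{(k)}(x,y)=\sqrt{d_y/d_x}\,M^t(x,y),\qquad r^{(k)}(x,y)=\sqrt{d_x/d_y}\,M^t(x,y).$$
The normalized similarity is either of these after the weights of each object have been rescaled to sum to 1.

Each object $x$ ranks all objects $y$ by $r^{(k)}(x,y)$, with ties broken at random. The *error curve* $E(f)$ is the share of objects from other classes in the top fraction $f$ of the list, averaged over $x$. The optimal curve comes from lists that put the class of $x$ first. A sequence of orders *succeeds* if the area between the two curves tends to 0 in probability. Equivalently, a random object from another class precedes a random object from the class of a random $x$ with probability tending to 0.

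**The model.** A *template* $\mathcal H$ is a fixed finite connected bipartite multigraph with positive weights, whose objects are divided into at least two classes. We assume that every node meets at least two edges and that $\mathcal H$ is not a cycle. Its *random $N$-lift* $\mathcal B$ replaces each node by a *fibre* of $N$ copies. Each edge is replaced by an independent uniform matching between the two fibres. Weights and classes are inherited, and $N\to\infty$.

Row normalization commutes with lifting. Our results for $r^{(k)}$ on $\mathcal B$ therefore cover the normalized similarity when applied to the normalized template.

Let $\lambda$ be the second largest eigenvalue of $M_{\mathcal H}$, and $\Pi$ its spectral projection. We assume that $\lambda>0$ and that this eigenvalue carries the classes:
$$\Pi(u,v)/\sqrt{d_v}>\Pi(u,v')/\sqrt{d_{v'}}\tag{1}$$
for all objects $u,v,v'$ such that $v$ is in the class of $u$ and $v'$ is not. For example, (1) holds if $\lambda$ is simple and two classes are given by the strict signs of its eigenvector.

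A *path* is always non-backtracking. For directed edges, $\bar e$ is the reverse of $e$, and $e\to f$ means that $f$ may follow $e$ in a path. The paths from a node $u$ are the vertices of the universal covering tree $\mathcal T$. Put $\varrho=\|M_{\mathcal T}\|$. Since $\mathcal T$ is non-amenable, $\varrho<1$.

The *local type* of $v$ is the isomorphism class of this weighted tree rooted at $v$. The classes are *hidden* if they all have the same distribution of local types.

**The exponent.** Lift a directed edge $e$ to $\mathcal T$. Let $f_e(s)$ be the total $M_{\mathcal T}$-weight of the walks from its tail that first reach its head at time $s$. For $z>\varrho$ put
$$\zeta_e(z)=\sum_s f_e(s)z^{-s},\qquad \xi_e=\sqrt{\zeta_e\zeta_{\bar e}}.$$
With $\omega_e=f_e(1)$, a first-step decomposition gives the finite system
$$\zeta_e=\frac{\omega_e}{z-\sum_{f\to e}\omega_f\zeta_f}.\tag{2}$$
Define an irreducible matrix on the directed edges of $\mathcal H$ by
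$$B_{p,z}(e,f)=\mathbf 1\{e\to f\}\,\xi_f(z)^p .$$
Write $\operatorname{spr}$ for spectral radius, and put $\tau_0=1/\log\operatorname{spr}B_{0,z}$. This does not depend on $z$.

**Proposition 2.1.** *For each $z>\varrho$ there is a unique $p(z)>0$ with $\operatorname{spr}B_{p(z),z}=1$. The function $p$ is analytic, decreases from 2 to 0, and has $p(1)=1$. As a function of $\log z$, $1/p$ is strictly concave, with slope decreasing from $\infty$ to $\tau_0$.*

For $\tau>\tau_0$, let $z(\tau)$ be the point at which this slope equals $\tau$. Define $\tau_1$ by $z(\tau_1)=1$. For $t>\tau_0\log N$, the *noise scale* is
$$\sigma_t=\frac1{\sqrt{\log N}}\ \min_{z>\varrho}\ z^tN^{-1/p(z)},\tag{3}$$
and the minimum is attained at $z(t/\log N)$.

We call $z$ *non-lattice* if the sums of $\log\xi_e(z)$ over closed sequences $e_1\to\dots\to e_j\to e_1$ lie in no discrete subgroup of $\mathbb R$.

## 3 The Critical Order and Stable Fluctuations

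Suppose $\lambda>\varrho$. Put
$$\kappa=\min_{\varrho<z<\lambda}\frac{1-1/p(z)}{2\log(\lambda/z)},\qquad k_-=\kappa\log N-\frac{\log\log N}{4\log(\lambda/z_*)},\tag{4}$$
where $z_*$ is the minimizer. We show below that it exists and is unique.

**Theorem 3.1.** *If $\lambda>\varrho$, a sequence of orders $k=k(N)$ succeeds if and only if $k-k_-\to+\infty$. If $\lambda\le\varrho$, no sequence $k=O(\log N)$ succeeds.*

Thus $k_-$ is the number of rounds needed, up to a window of bounded width. There is no upper limit. The similarities converge to a constant, but their order remains correct.

The theorem follows from a description of the noise. A *law of index $p$* is an infinitely divisible law without Gaussian part whose Lévy measure lives on $(0,\infty)$ and has tail $\asymp\theta^{-p}$ for all $\theta>0$. Such a law has no atoms and is unbounded above.

**Theorem 3.2.** *Let $t/\log N\to\tau\in(\tau_0,\infty)$, and put $z=z(\tau)$ and $p=p(z)$. Let $x$ lie over a template object $u$. For each template object $v$, define*
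$$c(v)=0\quad(p<1),\qquad c(v)=r_{\mathcal H}^{(k)}(u,v)/N\quad(p>1).$$
*If $p=1$, $c(v)$ is a suitable deterministic number independent of $v$. Consider the empirical distribution of*
$$\frac{r^{(k)}(x,y)-c(v)}{\sigma_t},\qquad y\text{ in the fibre of }v.$$

1. *Every subsequence has a further subsequence along which these distributions converge weakly, in probability, to deterministic laws of index $p$.*
2. *If $p\ne1$ and $z$ is non-lattice, the whole sequence converges. The limit is strictly $p$-stable and depends on $v$ only through its local type.*
3. *If $p>1$, the total variation distance of $g^{(k)}(x,\cdot)$ from equilibrium has exact order $\Delta+N\sigma_t$ in probability, where $\Delta$ is the corresponding distance on $\mathcal H$.*

By (3) with $z=1$, $N\sigma_t\to0$. Hence the walk mixes at time $\tau_1\log N$, which is when the index passes through 1. The proof of Theorem 3.1 gives the strict inequalities
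$$\frac{\tau_1}2<\kappa<\frac1{4\log(\lambda/\varrho)}.\tag{5}$$
The right side is what the spectral bound yields for a typical entry.

Before $k_-$ the failure can be total. Assume that the classes are hidden, that part 2 applies, and that $k_--k\to\infty$. The differences between the $c(v)$ are then $o(\sigma_t)$, so all classes have the same limiting score distribution. The error curve converges to the constant $E(1)$, the value for random guessing.

Finally, $g^{(k)}(x,y)=(d_y/d_x)\,r^{(k)}(x,y)$. After the mixing time, the forward similarity therefore sorts objects primarily by their total weight.

## 4 Categorical Data

Call the template *$(a,b)$-categorical* if all edges have weight 1, each object meets $a\ge3$ edges, and each feature meets $b\ge3$ edges. Put $D=(a-1)(b-1)$.

All $\xi_e$ now equal one number $\xi$, and $\xi^2=D^{-1/p}$. Multiplying the equations (2) for the two directions of an edge gives
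$$ab\,z^2=\xi^{-2}+D\xi^2+a+b-2 .$$
With $s=1-1/p$, formula (4) becomes
$$\kappa=\min_s\ \frac{s}{\log\lambda^2-\log\left(1-\dfrac{(D^s-1)(D^{1-s}-1)}{ab}\right)},\tag{6}$$
where $s$ ranges over the points of $(0,1/2)$ at which the denominator is positive.

The logarithmic derivative in $a$ of $(D^s-1)(D^{1-s}-1)/(ab)$ exceeds $1/(a-1)-1/a>0$, and likewise in $b$. So **at fixed signal $\lambda$, the constant $\kappa$ strictly increases as $a$ or $b$ decreases**, as long as $\lambda>\varrho$. This is the monotonicity conjectured in [17].

As $a,b\to\infty$ with $\lambda$ fixed, $\kappa\sim1/\log(ab)$. The lower bound follows from $\kappa>\tau_0/2=1/\log D$. For the upper bound, take $s=K/\log D$ with $K$ large.

For an example, take two classes and $a=b=10$, with one edge at each node leading to the other class. Then $\lambda=0.8$ and $\varrho=0.6$. The walk mixes after about $0.28\log N$ rounds. The ranking becomes correct after about $0.75\log N$ rounds, while the spectral bound asks for about $0.87\log N$.

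Categorical templates are lattice, so part 2 of Theorem 3.2 does not apply. We show in the appendix that for $p\neq1$ the subsequential limits are nevertheless the same for all $v$. The conclusion about random guessing therefore holds here too.

## 5 Data with an Outlier

Small dangling sets are known to mislead spectral clustering [18]. We determine when the smallest one begins to affect diffusion.

Let $\lambda>\varrho$. Give one object $o$ of $\mathcal B$ an extra feature, of weight $w_0$, that no other object has. Let $G_o(z)$ be the diagonal entry of $(z-M_{\mathcal T})^{-1}$ at a vertex over $o$. Suppose that $w_0$ is large enough for the equation
$$\frac{w_0}{d_o}\Big(\frac1\mu-\mu\Big)G_o(\mu)=1\tag{7}$$
to have a root $\mu\in(\lambda,1)$. Here $d_o$ is the weight before the addition. The left side decreases to 0 on this interval, so the root is unique. Put
$$k_+=\frac{2/p(\mu)-1}{2\log(\mu/\lambda)}\,\log N .$$

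**Theorem 5.1.** *Let $k-k_-\to+\infty$. The reversed similarity on the modified data succeeds if and only if $k_+-k\to+\infty$.*

*Suppose in addition that $k-k_+\to+\infty$ and that the classes are hidden. If $\mu$ is non-lattice or the template is categorical, the error curve converges in probability to that of random guessing.*

When $\mu$ is close to $\lambda$, $k_+$ is much larger than $k_-$. The ranking is then asymptotically perfect between these orders and breaks down for good after $k_+$.

## 6 Discussion and Future Work

In this model the two phases seen in [17] have separate causes. The first ends when the class signal overtakes the heaviest connecting paths. The second does not occur on an unmodified lift in exact arithmetic, but a single outlier produces it. We do not claim that outliers caused the particular collapses reported in [17], where rounding may also have played a part.

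Our template is fixed, so each node has a prescribed number of neighbours of each kind. Templates that grow with $N$ and models with independent label noise are not covered. Neither are orders $k\gg\log N$ when $\lambda\le\varrho$. These are natural next cases.

## References

1. A. D. Barbour, L. Holst, S. Janson. *Poisson Approximation*. Oxford, 1992.
2. L. Becchetti, A. Clementi, E. Natale, F. Pasquale, L. Trevisan. Find your place: simple distributed algorithms for community detection. *SIAM J. Comput.* 49, 2020.
3. G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.
4. S. Bhamidi, R. van der Hofstad, G. Hooghiemstra. Universality for first passage percolation on sparse random graphs. *Ann. Probab.* 45, 2017.
5. C. Bordenave, B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190, 2019.
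6. C. Bordenave, H. Lacoin. Cutoff at the entropic time for random walks on covered expander graphs. *J. Inst. Math. Jussieu* 21, 2022.
7. A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 2002.
8. G. Brito, I. Dumitriu, S. Ganguly, C. Hoffman, L. Tran. Recovery and rigidity in a regular stochastic block model. *SODA*, 2016.
9. A. Broder, E. Shamir. On the second eigenvalue of random regular graphs. *FOCS*, 1987.
10. G. Conchon-Kerjan. Cutoff for random lifts of weighted graphs. *Ann. Probab.* 50, 2022.
11. I. Kloumann, J. Ugander, J. Kleinberg. Block models and personalized PageRank. *PNAS* 114, 2017.
12. S. Lalley. Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits. *Acta Math.* 163, 1989.
13. S. Lalley. Saddle-point approximations and space-time Martin boundary for nearest-neighbor random walk on a homogeneous tree. *J. Theoret. Probab.* 4, 1991.
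14. P. Li, E. Chien, O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. *NeurIPS*, 2019.
15. E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.* 26, 2016.
16. T. Nagnibeda, W. Woess. Random walks on trees with finitely many cone types. *J. Theoret. Probab.* 15, 2002.
17. C. Wang, I. Saniee, W. S. Kennedy, C. A. White. A new family of near-metrics for universal similarity. arXiv:1707.06903, 2017.
18. Y. Zhang, K. Rohe. Understanding regularized spectral clustering via graph conductance. *NeurIPS*, 2018.

## Appendix: Proofs of Theorems 3.1, 3.2 and 5.1

Fix $x$ over $u$. By symmetry, $x$ may also be regarded as uniform in its fibre. For a path $\gamma$ from $u$, let $x\gamma$ be the endpoint of its lift from $x$. We write $\gamma\to v$ if $\gamma$ ends at $v$.

For a finitely supported function $\phi$ on $\mathcal T$, put $\hat\phi=\sum_\gamma\phi(\gamma)\mathbf 1_{x\gamma}$. Then $M\hat\phi=\widehat{M_{\mathcal T}\phi}$. With $m_s(\gamma)=M_{\mathcal T}^s(\varnothing,\gamma)$, we have
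$$M^s\mathbf 1_x=\hat m_s,\qquad M_{\mathcal H}^s(u,v)=\sum_{\gamma\to v}m_s(\gamma).$$

Let $F^\perp$ denote a function $F$ on $\mathcal B$ minus its fibre averages. This projection commutes with $M$. The theorem of Bordenave and Collins [5] states that the norm of $M$ on its range converges in probability to $\varrho$. We let $\Omega$ be an event of probability $1-o(1)$ on which this norm is at most $\varrho+o(1)$.

Constants $c,C$ may depend on the template and on a compact subset of $(\varrho,\infty)$ containing $z$. We write $\partial=z\,d/dz$.

### Basic Properties

The generating function calculus used here is classical; see [13, 16]. Let $G_v(z)$ be the diagonal entry of $(z-M_{\mathcal T})^{-1}$ at a vertex over $v$. Symmetry of this operator gives $\zeta_eG_{\text{head}(e)}=\zeta_{\bar e}G_{\text{tail}(e)}$. Decomposing walks at first passage times therefore yields, for $\gamma\to v$,
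$$G(\gamma;z):=\sum_s z^{-s-1}m_s(\gamma)=G_v\prod_{e\in\gamma}\zeta_e=\sqrt{G_uG_v}\,\xi_\gamma,\qquad \xi_\gamma=\prod_{e\in\gamma}\xi_e.\tag{8}$$
The operator is positive definite, so $0<\xi_e<1$. Replacing $\xi$ by $\zeta$ in $B_{p,z}$ gives a diagonally similar matrix.

*Proof of Proposition 2.1.* As $p$ grows, $\operatorname{spr}B_{p,z}$ strictly decreases from a value above 1 to 0. So $p(z)$ exists and is unique. It is analytic by the implicit function theorem, and it decreases because each $\xi_e$ does.

The sum $\sum_\gamma\xi_\gamma$ converges exactly when $p(z)<1$. Since $\sum_\gamma m_s(\gamma)\asymp1$, (8) shows that it converges exactly when $z>1$. Thus $p(1)=1$.

Each $\log\xi_e$ is strictly convex in $\log z$. For $z_0\ne z_1$ put $z=\sqrt{z_0z_1}$, $p_i=p(z_i)$ and $2/q=1/p_0+1/p_1$. Then
$$\xi_e(z)^q<\big(\xi_e(z_0)^{p_0}\big)^{q/(2p_0)}\big(\xi_e(z_1)^{p_1}\big)^{q/(2p_1)}.$$
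Hölder's inequality gives $\operatorname{spr}B_{q,z}<1$, so $1/p(z)>1/q$. This is strict concavity.

Let $h$ be the right Perron vector of $B=B_{p(z),z}$. Let $Q(e,f)=B(e,f)h(f)/h(e)$ be the associated Markov chain, with stationary law $\nu$. Differentiating $\operatorname{spr}B=1$ gives
$$\partial\Big(\frac1p\Big)=\frac{\sum_e\nu(e)\,\partial\log\xi_e}{p\sum_e\nu(e)\log\xi_e}.\tag{9}$$
As $z\to\infty$ we have $\xi_e\asymp1/z$, so $1/p=\tau_0\log z+O(1)$. Hence $p\to0$ and the slope tends to $\tau_0$.

It remains to let $z\downarrow\varrho$. The $\zeta_e$ have finite limits, because $\zeta_e\zeta_{\bar e}<1$ and $\zeta_{\bar e}\ge\omega_e/z$. In the variables $\omega_e\zeta_e$, the Jacobian of the right side of (2) is $J(e,f)=\zeta_e^2\mathbf 1\{f\to e\}$. It has the same spectral radius as $B_{2,z}$. The positive vector $\eta_e=-\omega_e\zeta_e'$ satisfies
$$\eta=\zeta^2+J\eta.\tag{10}$$
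Thus $\operatorname{spr}J<1$ and $p(z)<2$ for $z>\varrho$.

Suppose that $\operatorname{spr}J<1$ also at $\varrho$. The implicit function theorem then gives a positive solution of (2) at some $z<\varrho$. Orient $\mathcal T$ toward one end and define $\phi>0$ by $\phi(\text{tail}(e))=\zeta_e\,\phi(\text{head}(e))$. By (2), $M_{\mathcal T}\phi=z\phi$. The Schur test gives $\varrho\le z$, a contradiction.

So $\operatorname{spr}J=1$ at $\varrho$. At that point all $\xi_e\le1$ and not all equal 1, so $p(z)\to2$. By (10), $\eta$ is unbounded. As $\nu$ stays bounded below, the slope (9) tends to infinity. ∎

From now on $p=p(z)$. Put $\ell_v=\sum_{\text{tail}(f)=v}\xi_f^ph(f)$. Up to a common factor, $h$ is the Cesàro limit of $B^j\mathbf 1$. Hence $\ell_v$ depends only on the local type of $v$.

**Proposition A.1.** *Let $n_{e,v}(w)$ count the continuations $\beta$ of $e$ that end at $v$ and have $\xi_\beta\ge w$. Then $n_{e,v}(w)\le Cw^{-p}$ for all $w>0$, and $n_{e,v}(w)\ge cw^{-p}$ for $w\le c$. If $z$ is non-lattice, then $n_{e,v}(w)\sim C_0h(e)\ell_vw^{-p}$ as $w\to0$, with $C_0>0$ independent of $e$ and $v$.*

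*Proof.* Run $Q$ from $e_0=e$ and let $\beta_j=e_1\cdots e_j$. Changing measure,
$$n_{e,v}(w)=h(e)\,\mathbb E\sum_{j\ge0}\frac{\xi_{\beta_j}^{-p}}{h(e_j)}\mathbf 1\{\xi_{\beta_j}\ge w,\ \text{head}(e_j)=v\}.$$
Each step multiplies $\xi_{\beta_j}$ by a number in $[c,1-c]$, which gives the upper bound. From any edge, the chain reaches $v$ in a bounded number of steps with probability at least $c$. This gives the lower bound.

In the non-lattice case, the Markov renewal theorem [12] says that the expected number of $j$ with $e_j=f$ and $-\log\xi_{\beta_j}$ in a distant interval $I$ tends to $\nu(f)|I|/\sum_e\nu(e)|\log\xi_e|$. The left Perron vector of $B$ is $\xi_f^ph(\bar f)$, so $\nu(f)/h(f)$ is proportional to it. Summing over the edges $f$ into $v$ gives the claim. ∎

By (8),
$$m_s(\gamma)=z^{s+1}\sqrt{G_uG_v}\,\xi_\gamma\,\mathbb P(T_\gamma=s).\tag{11}$$
Here $T_\gamma$ is a sum of independent variables. Each $e\in\gamma$ contributes one with law $f_e(s)z^{-s}/\zeta_e$, and the factor $G_v$ contributes an even one. These laws have uniformly exponential tails, and each edge law gives mass at least $c$ to both 1 and 3.

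The lattice local limit theorem therefore applies. Write $E_\gamma$ and $V_\gamma\asymp|\gamma|$ for the mean and variance of $T_\gamma$. Uniformly in $s\equiv|\gamma|\pmod 2$, as $|\gamma|\to\infty$,
$$\mathbb P(T_\gamma=s)=\sqrt{\frac2{\pi V_\gamma}}\left(e^{-(s-E_\gamma)^2/(2V_\gamma)}+o(1)\right).\tag{12}$$

Call $\gamma$ *short* if $\xi_\gamma>N^{-1/(2p)}$. There are $O(\sqrt N)$ short paths, and all other paths have length at least $c\log N$. Hence, for every $s$,
$$m_s(\gamma)\le Cz^s\xi_\gamma/\sqrt{\log N}\qquad\text{if }\gamma\text{ is not short}.\tag{13}$$
If $p$ is bounded away from 1 and above it, Proposition A.1 and (11) also give
$$\sum_{\gamma\text{ short}}m_s(\gamma)\le Cz^sN^{(1-1/p)/2}.\tag{14}$$

**Proposition A.2.** *In the setting of Theorem 3.2, let $\Lambda_v$ be the measure that puts mass $1/N$ at $m_t(\gamma)/\sigma_t$ for each $\gamma\to v$. Every vague limit of $\Lambda_v$ on $(0,\infty)$ has tail $\asymp\theta^{-p}$. If $z(\tau)$ is non-lattice, the tails converge to $A\,\ell_vG_v^{p/2}\theta^{-p}$, where $A>0$ does not depend on $v$.*

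*Proof.* Work at $z=z(t/\log N)$, which converges to $z(\tau)$. By (13) and Proposition A.1, the paths that are not short contribute at most $C\theta^{-p}$ to $\Lambda_v[\theta,\infty)$, for every $\theta>0$. The short paths contribute $O(N^{-1/2})$.

Fix a large $K$. Start $Q$ at an edge $f$ leaving $u$, chosen with probability $\xi_f^ph(f)/\ell_u$. Stop it at the first path $\alpha$ with $\xi_\alpha\le KN^{-1/p}$. A given stopped path has probability $\xi_\alpha^ph(e_\alpha)/\ell_u$, where $e_\alpha$ is its last edge. Differentiating (8) gives
$$E_\alpha-t=\sum_{e\in\alpha}\Big(\frac{pt}{\log N}\log\xi_e-\partial\log\xi_e\Big)+O_K(1),\qquad V_\alpha=\sum_{e\in\alpha}\partial^2\log\xi_e+O(1).$$
By (9) and the choice of $z$, the summands in the first sum have $\nu$-mean zero. Solving the Poisson equation for $Q$ writes that sum as a martingale with bounded increments, plus $O(1)$.

By the law of large numbers, $|\alpha|/\log N$ and $V_\alpha/\log N$ converge in probability to positive constants. By the martingale central limit theorem, $(E_\alpha-t)/\sqrt{\log N}$ has a centred, possibly degenerate, Gaussian limit. These limits do not depend on $K$. So the bounded variable
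$$\varphi(\alpha)=\sqrt{\frac{2\log N}{\pi V_\alpha}}\;e^{-(t-E_\alpha)^2/(2V_\alpha)}$$
satisfies $\mathbb E\varphi(\alpha)^p\to A_0>0$, with $A_0$ independent of $K$.

All but $O(K^{-p}N)$ paths have the form $\alpha\beta$. If such a path contributes to $\Lambda_v[\theta,\infty)$, then (13) bounds $|\beta|$ in terms of $K$ and $\theta$. For bounded $|\beta|$, (11) and (12) give
$$m_t(\alpha\beta)/\sigma_t=z\sqrt{G_uG_v}\,N^{1/p}\xi_\alpha\xi_\beta\,(\varphi(\alpha)+o(1)).$$
Consequently
$$\Lambda_v[\theta,\infty)=\frac1N\sum_\alpha n_{e_\alpha,v}\!\left(\frac{\theta}{z\sqrt{G_uG_v}\,N^{1/p}\xi_\alpha(\varphi(\alpha)+o(1))}\right)+O(K^{-p}).$$

The terms with $\varphi(\alpha)<K^{-1/2}$ contribute $O(\theta^{-p}K^{-p/2})$. In the remaining terms, the argument of $n_{e_\alpha,v}$ is $O(\theta K^{-1/2})$, so Proposition A.1 applies. Substitute its lower bound, let $N\to\infty$, and then let $K\to\infty$. This gives the lower bound $cA_0\theta^{-p}$.

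For fixed $K$, only finitely many $\beta$ occur, and their weights converge as $N\to\infty$. In the non-lattice case we may therefore substitute the asymptotic formula at $z(\tau)$. The limit is $C_0A_0\,\ell_u\ell_v\,z^p(G_uG_v)^{p/2}\theta^{-p}$. ∎

### Paths in the Lift

The next proof uses the coincidence argument of Broder and Shamir [9].

**Proposition A.3.** *Let $\Gamma$ be a set of at most $N^{3/2}$ paths from $u$, of length at most $L=O(\log N)$. Distinct $\gamma,\gamma'\in\Gamma$ satisfy $\mathbb P(x\gamma=x\gamma')=O(L^2/N)$. Summing over distinct pairs with the same endpoint in $\mathcal H$,*
$$\sum_{\gamma\ne\gamma'}\big|\mathbb P(x\gamma=x\gamma')-1/N\big|=o(|\Gamma|).\tag{15}$$
*In particular, $\mathbb E\|\hat\phi^\perp\|_2^2\le2|\Gamma|\,\|\phi\|_\infty^2$ for $\phi$ supported on $\Gamma$ and large $N$.*

*Proof.* Expose lifted paths edge by edge. A *coincidence* occurs when a newly exposed edge leads to a visited vertex. Among $2L$ steps, one coincidence has probability $O(L^2/N)$ and two have probability $O(L^4/N^2)$. The first claim follows.

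Suppose $|\gamma'|\le|\gamma|$. Remove the longest common prefix and then the longest common suffix, leaving $\beta$ and $\beta'$. Call the pair *exceptional* if $\beta'$ is empty or the closed path $\beta\bar\beta'$ is a proper power. In the latter case its period is at most $|\beta|$. So an exceptional $\gamma'$ is determined by $\gamma$ and at most four lengths. The exceptional pairs contribute $O(|\Gamma|L^6/N)$ to (15).

For any other pair, $\beta\bar\beta'$ is cyclically non-backtracking. Taking $x$ uniform shows that $\mathbb P(x\gamma=x\gamma')$ is the probability that the lift of $\beta\bar\beta'$ from a given point is closed. A closed lift with just one coincidence traces a simple cycle. It does so once, since $\beta\bar\beta'$ is not a power. Thus the coincidence occurs at the last step and hits the starting point. This has probability $N^{-1}(1+O(L^2/N))$. Each such pair therefore contributes $O(L^4/N^2)$, which proves (15).

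Finally,
$$\mathbb E\|\hat\phi^\perp\|_2^2=\sum_v\sum_{\gamma,\gamma'\to v}\phi(\gamma)\phi(\gamma')\big(\mathbb P(x\gamma=x\gamma')-1/N\big),$$
and the last claim follows. ∎

We next show that heavy paths occur as a Poisson process, using a size-bias coupling in the manner of the Chen–Stein method [1].

**Proposition A.4.** *Fix $0<\delta<K$. Let $y_1,y_2$ be independent uniform points over $v_1,v_2$. For $\iota=(\gamma,j)$ with $\gamma\to v_j$ and $\delta\le N^{1/p}\xi_\gamma\le K$, put $I_\iota=\mathbf 1\{x\gamma=y_j\}$. If the real numbers $c_\iota$ are uniformly bounded and $Y=\sum c_\iota I_\iota$, then*
$$\mathbb Ee^{iY}=\exp\Big(\frac1N\sum_\iota(e^{ic_\iota}-1)\Big)+o(1).$$

*Proof.* There are $O(N)$ indices, and each has $\mathbb EI_\iota=1/N$. By (15), $W=\sum I_\iota$ satisfies $\mathbb EW^2=O(1)$.

Given $\iota$, write $\gamma=\alpha e\beta$, where $\alpha$ is the first prefix that is not short. Put $x'=x\alpha$ and $y'=y_j\bar\beta$. *Switch* the matching of $e$ by a transposition so that it joins $x'$ to $y'$.

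Let $\mathcal G_\iota$ be the event that, before the switch, the lifts of $\alpha$ and $\bar\beta$ are self-avoiding and disjoint. It has probability $1-o(1)$. On it, the switch preserves both lifts and makes $I_\iota=1$. Each outcome has at most $N$ preimages in $\mathcal G_\iota$, indexed by the former partner of $x'$. Hence the law of the switched configuration, restricted to $\mathcal G_\iota$, is dominated by $\mathbb P(\,\cdot\mid I_\iota=1)$. In particular, the two are within $o(1)$ in total variation.

Let $D_\iota$ and $C_\iota$ count the other indicators that the switch turns off and on, respectively. We claim that
$$\frac1N\sum_\iota\mathbb E[D_\iota+C_\iota;\mathcal G_\iota]\to0.\tag{16}$$

The paths counted by $W$ occupy a set $S$ of $O(W\log N)$ vertices, and $D_\iota\le W\mathbf 1\{x'\in S\text{ or }y'\in S\}$. By Proposition A.1, any one $\alpha$ or $\beta$ belongs to $O(\sqrt N)$ indices. With Proposition A.3, this shows that the expected number of pairs of indices with the same $x'$, or the same $y'$, is $O(N^{3/2})$. By Cauchy–Schwarz, the expected number of indices with $x'$ or $y'$ in $S$ is $O(N^{3/4}\sqrt{\log N})$. A second application, using $\mathbb EW^2=O(1)$, gives $N^{-1}\sum\mathbb ED_\iota\to0$.

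The domination above also gives
$$\mathbb E[W-I_\iota+C_\iota-D_\iota;\mathcal G_\iota]\le\sum_{\iota'\ne\iota}\mathbb P(I_{\iota'}=1\mid I_\iota=1).$$
A term on the right equals $\mathbb P(x\gamma'=x\gamma)$ if the two indices have the same $j$, and $1/N$ otherwise. By (15), the right side is $\mathbb EW$ up to errors whose sum over $\iota$ is $o(N)$. Since $\mathbb E[W-I_\iota;\mathcal G_\iota]=\mathbb EW-o(1)$, (16) follows.

Now put $\psi(s)=\mathbb Ee^{isY}$. By the coupling and (16), uniformly for $s\in[0,1]$,
$$\psi'(s)=\frac iN\sum_\iota c_\iota\,\mathbb E[e^{isY}\mid I_\iota=1]=\frac iN\sum_\iota c_\iota e^{isc_\iota}\psi(s)+o(1).$$
Integrating gives the result. ∎

### The Contribution of Light Paths

The scale $\sigma_t$ can be an arbitrarily large negative power of $N$. A direct second moment calculation over all paths is too coarse at that scale. We apply it only to the mass crossing the boundary of the set of heavy paths, and let the spectral bound control what happens afterwards.

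**Proposition A.5.** *Fix $\delta\in(0,1]$. Let $\Gamma=\{\gamma:\xi_\gamma\ge\delta N^{-1/p}\}$ and $F_s=\widehat{\mathbf 1_{\Gamma^c}m_s}$. For large $N$ and every $s$,*
$$\mathbb E\big[\|F_s^\perp\|_2;\Omega\big]\le C\delta^{1-p/2}\sqrt N\,\frac{z^sN^{-1/p}}{\sqrt{\log N}},\tag{17}$$
*with $C$ independent of $\delta$. For $z$ in a compact subset of $(\varrho,1)$, we also have*
$$\mathbb E\big[\|(M^s\mathbf 1_x)^\perp\|_1;\Omega\big]\le C\,\frac{z^sN^{1-1/p}}{\sqrt{\log N}}.\tag{18}$$

*Proof.* We have $F_0=0$ and
$$F_{s+1}=MF_s+\hat\epsilon_s,\qquad \epsilon_s=\mathbf 1_{\Gamma^c}M_{\mathcal T}(\mathbf 1_\Gamma m_s)-\mathbf 1_\Gamma M_{\mathcal T}(\mathbf 1_{\Gamma^c}m_s).\tag{19}$$
The deterministic function $\epsilon_s$ is supported on the endpoints of the edges leaving $\Gamma$. There are $O(\delta^{-p}N)$ such endpoints, and each has $\xi_\gamma\asymp\delta N^{-1/p}$. By (13),
$$\|\epsilon_s\|_\infty\le C\delta z^sN^{-1/p}/\sqrt{\log N}.\tag{20}$$
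So Proposition A.3 bounds $\mathbb E\|\hat\epsilon_s^\perp\|_2$ by the right side of (17). On $\Omega$,
$$\|F_s^\perp\|_2\le\sum_{j<s}(\varrho+o(1))^{s-1-j}\,\|\hat\epsilon_j^\perp\|_2 .$$
Since $z>\varrho$, summing the geometric series proves (17).

For (18), take $\delta=1$. By (13), (14) and Proposition A.1, $\sum_{\gamma\in\Gamma}m_s(\gamma)$ is bounded by the right side of (18). The remaining part is bounded by (17) and Cauchy–Schwarz. ∎

### Proof of Theorem 3.2

Work at $z=z(t/\log N)$, and put
$$b_s(v)=\frac1N\sum_{\gamma\to v,\ \xi_\gamma<N^{-1/p}}m_s(\gamma).$$
Let $y$ be uniform over $v$. We compare
$$X=\frac{M^t(x,y)-b_t(v)}{\sigma_t}\qquad\text{with}\qquad X'=\frac{\sum_{\gamma\to v}m_t(\gamma)P_\gamma-b_t(v)}{\sigma_t},$$
where the $P_\gamma$ are independent Poisson variables of mean $1/N$.

In both variables, delete the paths with $N^{1/p}\xi_\gamma>K$. This changes them with probability $O(K^{-p})$. Then replace the contribution of the paths with $N^{1/p}\xi_\gamma<\delta$ by its mean. By (17), this changes $X$ by $O(\delta^{1-p/2})$ in $L^1$ on $\Omega$. By (13) and Proposition A.1, it changes $X'$ by $O(\delta^{1-p/2})$ in $L^2$.

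The remaining coefficients are bounded, so Proposition A.4 applies. Let $N\to\infty$, and then $\delta\to0$ and $K\to\infty$. We find that $X$ and $X'$ are tight and have the same subsequential limits. Moreover, the values of $X$ at two independent choices of $y$ are asymptotically independent. This turns convergence in law into convergence in probability of the empirical distribution.

A limit of $X'$ is infinitely divisible, and its Lévy measure is a limit of $\Lambda_v$. It has no Gaussian part, since $\int_0^\delta\theta^2\,d\Lambda_v\le C\delta^{2-p}+o(1)$. By Proposition A.2 it is a law of index $p$. We now adjust the centring, according to the limiting value of $p$.

*Case $p<1$.* By (13), $b_t(v)=O(\sigma_t)$. Also $\int_0^\delta\theta\,d\Lambda_v\le C\delta^{1-p}+o(1)$. So the limits of $M^t(x,y)/\sigma_t$ are laws of index $p$ with no drift.

*Case $p>1$.* By (13) and (14), $M_{\mathcal H}^t(u,v)/N-b_t(v)=O(\sigma_t)$. Also $\int_K^\infty\theta\,d\Lambda_v\le CK^{1-p}+o(1)$. So centring at $M_{\mathcal H}^t(u,v)/N$ gives limits with mean zero.

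*Case $p=1$.* Average (19) over fibres, with $\delta=1$. By (20),
$$b_{s+1}=M_{\mathcal H}b_s+O(z^{s-t}\sigma_t),\qquad b_0=0.$$
Here $z\to1>\lambda$. So the component of $b_t$ orthogonal to the eigenvectors for $\pm1$ is $O(\sigma_t)$. On objects, both of these eigenvectors are proportional to $\sqrt{d_v}$. Hence $b_t(v)/\sqrt{d_v}$ is independent of $v$ up to $O(\sigma_t)$.

Multiplying by $\sqrt{d_u/d_v}$ proves part 1. For $p\ne1$ the limit is determined by its Lévy measure, so Proposition A.2 proves part 2.

For part 3, split the difference between $g^{(k)}(x,\cdot)$ and equilibrium into its fibre averages and the remainder. Its $\ell^1$ norm is comparable to the sum of the norms of these two parts. The first has norm $2\Delta$. The second has norm $O(N\sigma_t)$ in probability by (18). The matching lower bound follows from part 1, because the limit laws have no atom at 0. ∎

We also verify the claim at the end of Section 4. For a categorical template, $m_t(\gamma)$ and $G(\gamma;z)$ depend only on $|\gamma|$. Any two edges leaving a node have a common predecessor, so they lie in the same cyclic class of $Q$. Considering an edge and its reverse shows that the period of $Q$ is 2. Its stationary law is uniform. Hence the number of paths of large even length from $u$ to $v$ is asymptotically independent of the object $v$. So are the limiting Lévy measures, and therefore the limit laws for $p\ne1$.

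### Proof of Theorem 3.1

We first treat the orders that are too small for Theorem 3.2.

**Proposition A.6.** *No sequence with $\limsup t/\log N\le\tau_0$ succeeds.*

*Proof.* Fix objects $u,v'$ in different classes. Suppose first that fewer than $N/4$ paths have $m_t(\gamma)>0$. Then three quarters of each fibre are tied at similarity 0, and random tie-breaking prevents success. So assume otherwise.

Only $o(N)$ paths have length below $\tau_0\log N-\sqrt{\log N}$. Choose $L_0$ such that every directed edge has a continuation to $v'$ of length at most $L_0$. Given any other path $\gamma$ with $m_t(\gamma)>0$, delete its last $L_0+1$ edges to obtain $\alpha$. Append such a continuation to obtain $\gamma'\to v'$. The map $\gamma\mapsto\gamma'$ is at most $C$-to-one, and $|\gamma'|\le|\gamma|-2$.

Let $A_j$ be the weight of the walks that first reach $\alpha$ at time $|\alpha|+2j$. It is the sum of $\prod_{e\in\alpha}f_e(1+2j_e)$ over the ways of distributing $j$ among the steps of $\alpha$. Changing one zero $j_e$ to 1 shows that
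$$A_{j+1}\ge c\,\frac{|\alpha|-j}{j+1}\,A_j .$$
This factor tends to infinity when $j=o(\log N)$. With $j=(t-|\gamma|)/2=o(\log N)$, we get
$$m_t(\gamma)\le\sum_{i\le j}A_i\le2A_j,\qquad m_t(\gamma')\ge cA_{j+1}.$$
So $m_t(\gamma')\ge K_Nm_t(\gamma)$ for some $K_N\to\infty$. If $n(w)$ counts the paths with $m_t\ge w$, it follows that $n(w)\le Cn(K_Nw)+o(N)$, uniformly in $w>0$.

Let $w$ be the $\lceil N/4\rceil$-th largest value of $m_t$. Then $n(2w)\le N/4$, and iteration gives $n(2wK_N^{-i})\le(C+1)^iN$. The paths with $m_t<2w$ therefore have total weight $O(wN)$. It follows that $M^t(x,y)=O(w)$ on at least half of the fibre of $u$.

On the other hand, for a small $c>0$ we can choose $\lfloor cN\rfloor$ paths to $v'$ with $m_t\ge K_Nw$. By (15), their lifts have at least $cN/2$ distinct endpoints in expectation. All these endpoints outrank half of the fibre of $u$, so the sequence does not succeed. ∎

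By passing to subsequences, we may now assume that $t/\log N\to\tau\in(\tau_0,\infty]$. By (1), whenever $v$ is in the class of $u$ and $v'$ is not,
$$r_{\mathcal H}^{(k)}(u,v)-r_{\mathcal H}^{(k)}(u,v')\asymp\lambda^t.\tag{21}$$

If $\tau=\infty$ and $\lambda>\varrho$, then on $\Omega$ every entry of $(M^t\mathbf 1_x)^\perp$ is at most $(\varrho+o(1))^t=o(\lambda^t/N)$ in absolute value. The sequence succeeds.

If $\tau\le\tau_1$, the centring in Theorem 3.2 is the same on all fibres. The limit laws are unbounded above, so a positive fraction of pairs is inverted. The sequence does not succeed.

If $\tau_1<\tau<\infty$, the same reasoning and (21) show that the sequence succeeds exactly when $\lambda^t/(N\sigma_t)\to\infty$. By (3),
$$\log\frac{\lambda^t}{N\sigma_t}=\Phi\Big(\frac t{\log N}\Big)\log N+\frac12\log\log N,\qquad \Phi(\tau)=\max_{z>\varrho}\Big[\tau\log\frac\lambda z+\frac1{p(z)}-1\Big].\tag{22}$$
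The function $\Phi$ is convex, with $\Phi'(\tau)=\log(\lambda/z(\tau))$ and $\Phi(\tau_1)=\tau_1\log\lambda<0$. If $\lambda\le\varrho$, it is negative on $[\tau_1,\infty)$. This proves the second statement of the theorem.

If $\lambda>\varrho$, then $\Phi$ has a unique zero $\tau_*>\tau_1$, and $\Phi'(\tau_*)>0$. At $\tau_*$, the bracket in (22) is strictly concave in $\log z$ and attains its maximum 0 only at $z(\tau_*)<\lambda$. Hence $\tau_*=2\kappa$ and $z_*=z(\tau_*)$. The bracket has a negative limit as $z\downarrow\varrho$, which completes the proof of (5).

Finally, $z(\tau)$ is the inverse of a strictly monotone analytic function, so $\Phi'$ is locally Hölder continuous. Expanding at $\tau_*$ shows that (22) is $o(1)$ at $t=2k_-$. Its derivative in $t$ is bounded above and away from 0 while $t/\log N$ is near $\tau_*$. Thus, for $\tau_1<\tau<\infty$, (22) tends to $\pm\infty$ exactly when $k-k_-$ does. ∎

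### Proof of Theorem 5.1

Let $\tilde M$ be the matrix of the modified data. For complex $z$, put $R_z=(z-M)^{-1}$ and $\chi(z)=(w_0/d_o)(1/z-z)$. Eliminating the new feature by a Schur complement gives, for objects $x,y\ne o$,
$$(z-\tilde M)^{-1}(x,y)=R_z(x,y)+\frac{\chi(z)\,R_z(x,o)R_z(o,y)}{1-\chi(z)R_z(o,o)}.\tag{23}$$
Take $x$ and $y$ independent and uniform. Write $R_z^\perp$ for the part of $R_z$ acting on functions with zero fibre averages. The other part has entries $N^{-1}(z-M_{\mathcal H})^{-1}(u,v)$.

*Off-diagonal entries.* Sum (18) in the Neumann series for $R_z^\perp$. For $\varrho<z_0<z_1<1$, this gives
$$\sup_{|z|\ge z_1}|R_z^\perp(o,y)|=O_{\mathbb P}\big(N^{-1/p(z_0)}\big).\tag{24}$$

At $z=\mu$, put $p=p(\mu)>1$ and root $\mathcal T$ over $o$. Let $\Gamma$ be as in Proposition A.5, and put $\phi=\mathbf 1_\Gamma G(\cdot\,;\mu)$. The function $\epsilon=\mathbf 1_\varnothing-(\mu-M_{\mathcal T})\phi$ is supported on the endpoints of the edges leaving $\Gamma$, and is $O(\delta N^{-1/p})$ there. We have
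$$R_\mu^\perp\mathbf 1_o=\hat\phi^\perp+R_\mu^\perp\hat\epsilon^\perp .$$
By Proposition A.3, the last term at $y$ is $O(\delta^{1-p/2}N^{-1/p})$ in $L^1$ on $\Omega$.

Apply Proposition A.4 as in the proof of Theorem 3.2, now with coefficients $N^{1/p}G(\gamma;\mu)$. Their tails are given directly by (8) and Proposition A.1. Since $1/N=o(N^{-1/p})$, the empirical distributions of
$$Z(y)=N^{1/p(\mu)}R_\mu(o,y)$$
converge on each fibre, along subsequences, to laws of index $p(\mu)$ with mean zero. In the non-lattice and categorical cases, these laws depend only on the local type.

*The denominator.* With high probability, the ball of radius $c\log N$ about $o$ is a tree. Comparing Neumann series on $\Omega$ then gives $R_z^\perp(o,o)=G_o(z)+O(N^{-c})$ for $|z|\ge\lambda$. Also, $\chi$ vanishes at $\pm1$. So for any $z_1\in(\lambda,\mu)$, the denominator in (23) is analytic near the annulus $z_1\le|z|\le2$ and equals $1-\chi G_o+O(N^{-c})$ there.

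The function $1-\chi G_o$ has no non-real zeros, because $1/G_o-\chi$ maps the upper half-plane into itself. It is even, and its only real zeros in the annulus are the simple zeros $\pm\mu$. By Rouché's theorem, the zeros of the denominator in the annulus are $\pm\mu_N$, where $\mu_N=\mu+O(N^{-c})$.

Cauchy's estimate and (24), with $z_0$ close to $\mu$, give
$$N^{1/p(\mu)}R_{\mu_N}(o,y)=Z(y)+o_{\mathbb P}(1).$$

*Conclusion.* Multiply the last term of (23) by $z^t$, integrate over $|z|=2$, and shrink the contour to $|z|=z_1$. On $\Omega$ both graphs are connected, so the residues at $\pm1$ only change the equilibrium term. The residues at $\pm\mu_N$ are equal by parity. Bound the remaining integral by (24) with $z_0=\lambda$. We obtain
$$\tilde M^t(x,y)=M^t(x,y)+c_N\sqrt{d_xd_y}+\frac{\mu_N^t}{N^{2/p(\mu)}}\big(A\,Z(x)Z(y)+o_{\mathbb P}(1)\big)+O_{\mathbb P}\Big(\frac{z_1^t}{N^{2/p(\lambda)}}\Big),\tag{25}$$
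where $A>0$ and $c_N$ does not depend on $x$ or $y$. The term with $c_N$ does not affect the reversed ranking.

If $t=O(\log N)$, choose $z_1$ close to $\lambda$. Since $p(\lambda)<2$, the last term of (25) is then $o_{\mathbb P}(\lambda^t/N)$. In this case $\mu_N^t\sim\mu^t$. If $t/\log N\to\infty$, the last term is negligible compared with $\mu_N^tN^{-2/p(\mu)}$, and so is $\lambda^t/N$.

Because $k-k_-\to\infty$, the proof of Theorem 3.1 shows that $M^t(x,y)$ equals its equilibrium value plus $(2\Pi(u,v)+o_{\mathbb P}(1))\lambda^t/N$. For $t=O(\log N)$, the ratio of the outlier scale in (25) to this signal scale is asymptotic to
$$\frac{\mu^tN^{-2/p(\mu)}}{\lambda^t/N}=\Big(\frac\mu\lambda\Big)^{2(k-k_+)}.$$

If $k_+-k\to\infty$, the signal dominates and the sequence succeeds. Otherwise, along a subsequence, the outlier scale is at least a constant times the signal scale. A positive fraction of objects $x$ have $Z(x)>1$, and the limit law of $Z(y)$ is unbounded above on every fibre. A positive fraction of pairs is therefore inverted, and the sequence does not succeed.

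If $k-k_+\to\infty$, the outlier term dominates. Since the limit laws have no atoms, almost every $x$ ranks almost all pairs according to $Z$ or to $-Z$. Under the additional hypotheses, $Z$ has the same limiting distribution in every class. The error curve therefore converges to that of random guessing. ∎
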